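# Optimal running times for sparse quadratic and affine-separable problems with a solution of small l1-norm

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let the matrix of a problem have at most $s$ nonzeros in each row and column, and let $K$ be the l1 smoothness constant times $\|x^*\|_1^2/\varepsilon$. Without reading the whole matrix, Anikin, Gasnikov and Gornov minimize a convex quadratic in time $O(n+sK\log n)$ and solve least squares in time $O(n+s^2K\log n)$. We reduce the second bound to $O(n+s^{3/2}K\sqrt{\log n})$ for $s\ge\log^5 n$ and $K\le n$. The method is randomized, needs no preprocessing of the matrix, and applies to all smooth convex losses. For $K\ge\sqrt s$ we prove a lower bound $\Omega(s^{3/2}K\sqrt{\log s})$. We also remove the logarithm from both original bounds deterministically. The first then becomes optimal among all methods, and the second among deterministic ones.

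**Keywords:** huge-scale optimization, sparsity, l1-norm, sublinear time, lower bounds.

## 1. Introduction

In [1], building on [2, 3], the l1 gradient method and the Frank–Wolfe method were adapted to two sparse objectives. The first is

$$f(x)=\tfrac12\langle Ax,x\rangle-\langle b,x\rangle,\tag{1}$$

where $A\succeq0$ has at most $s$ nonzeros per column and $|A_{ij}|\le L$. The second is the affine-separable function

$$f(x)=\sum_{i=1}^m f_i(\langle a_i,x\rangle).\tag{2}$$

Here each $f_i$ is convex with an $L$-Lipschitz derivative. The $m\times n$ matrix $A$ with rows $a_i$ has at most $s_m$ nonzeros per column and $s_n$ per row, and its columns have Euclidean norm at most $M$. Least squares is the case $f_i(t)=(t-b_i)^2/2$.

Put $R=\|x^*\|_1$ for a minimizer $x^*$. Let $K=LR^2/\varepsilon$ for (1) and $K=LM^2R^2/\varepsilon$ for (2). The running times in [1] are

$$O(n+sK\log n)\qquad\text{and}\qquad O(n+s_ms_nK\log n).$$

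With this $R$, they are obtained for quadratic objectives on the orthant with sparse $b$. In the other cases $R$ is replaced by the l1 radius of the initial level set, which may be infinite.

These times can be far smaller than the cost of one pass over $A$. How much of the matrix does a method actually have to read, and can its total work be kept at that level? We answer both questions. For $s_m=s_n=s$ and $K\le n$, the results are as follows, up to constant factors.

| Objective | Time in [1] | Time in this paper | Lower bound, for large $n$ |
|---|---|---|---|
| (1) | $n+sK\log n$ | $n+sK$ | $sK$, all methods |
| (2), deterministic | $n+s^2K\log n$ | $n+s^2K$ | $s^2K$ |
| (2), randomized | — | $n+s^{3/2}K\sqrt{\log n}+sK\log^3n$ | $s^{3/2}K\sqrt{\log s}$, if $K\ge\sqrt s$ |

In Section 2 we obtain the deterministic bounds. They hold with $R=\|x^*\|_1$ in all cases, which gives the extension beyond quadratics asked about in [1, Section 3]. The method combines fixed forward and backward steps, as in the stagewise Lasso of Zhao and Yu [4], with a threshold queue, as in the push method of Andersen, Chung and Lang [5].

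In Section 3 we construct the randomized method. It uses the clipped l2 sampling of Clarkson, Hazan and Woodruff [6]. It also uses reference points at geometrically spaced scales, a known device for maintaining matrix-vector products (see [7, 8]). We choose these points where the optimality conditions are least violated. The leading cost then comes from a single gradient estimate, made each time the target accuracy is halved.

In Section 4 we prove the lower bounds. They show that this leading cost is necessary, including the square root of the logarithm when $s$ is a power of $n$. In particular, no method has total time $\widetilde O(n+(s_m+s_n)K)$, however cheap its iterations are. The Appendix compares the results with other methods.

We work under two conventions.

1) The matrix is stored as row and column lists of its nonzeros, in arbitrary order. Reading one list element is a *probe*. Operations on real numbers, evaluations of $f_i'$ and biased coin tosses have unit cost, and working memory is initially zero. The bounds $L$ and $M$ are known.

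2) The vector $\nabla f(0)$ is given as a list of its $n_0\le n$ nonzeros. This corresponds to the $O(n)$ initialization in [1]. For (1) the vector is $-b$. For least squares with $s_m$-sparse $b$, it can be computed in time $O(s_ms_n)$.

Our methods use neither $R$ nor $\varepsilon$. They output a sequence of points, and the running time is the time after which the latest output is always an $\varepsilon$-solution. If $R$ is known within a constant factor, inequality (6) below gives a stopping rule.

## 2. Coordinate descent on a lattice

Consider the problem

$$F(x)=f(x)+\sum_{j=1}^n h_j(x_j)\to\min_{x\in\mathbb R^n}.$$

Each $h_j(t)$ is $\mu_j|t|$ with $\mu_j\ge0$, possibly plus the indicator of $t\ge0$. This covers the whole space, the orthant and l1 penalties. We assume that a minimizer $x^*$ exists and write $F^*=F(x^*)$. An $\varepsilon$-solution is a point with $F(x)-F^*\le\varepsilon$.

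For now, let $f$ be any differentiable convex function such that

$$f(x+te_j)\le f(x)+t\nabla_jf(x)+\frac{t^2}{2c_j},\qquad c_j\ge1.\tag{3}$$

For a scale $\tau>0$, put $\Phi(x)=F(x)+6\tau\|x\|_1$. Let $I_j(x)$ be the subdifferential of $h_j+6\tau|\cdot|$ at $x_j$, which is an interval. For a vector $g$, define the *slopes* $\nu_j$ and the largest true slope $V$ by

$$\nu_j(x,g)=\operatorname{dist}(-g_j,I_j(x)),\qquad V(x)=\max_j\nu_j(x,\nabla f(x)).$$

Write $D_f(u,x)=f(u)-f(x)-\langle\nabla f(x),u-x\rangle\ge0$. Taking the point of each $I_j(x)$ nearest to $-\nabla_jf(x)$ as a subgradient gives

$$D_f(u,x)\le\Phi(u)-\Phi(x)+V(x)\|u-x\|_1.\tag{4}$$

**The method.** Let $G_j=\operatorname{dist}(-\nabla_jf(0),\partial h_j(0))$ and $G=\max_jG_j$. If $G=0$, the origin is optimal. Otherwise put $\tau_k=2^{-k}G/9$. Stage 0 outputs $x=0$.

Stage $k\ge1$ starts from the previous output and uses $\tau=\tau_k$. It maintains a vector $g$ with $\|g-\nabla f(x)\|_\infty\le\tau$. While some coordinate has $\nu_j(x,g)\ge2\tau$, it chooses one and makes a *move*:

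$$x_j:=\begin{cases}x_j+c_j\tau,&\text{if }-g_j\text{ lies to the right of }I_j(x),\\ x_j-c_j\tau,&\text{if }-g_j\text{ lies to the left of }I_j(x).\end{cases}$$

When no such coordinate remains, the stage outputs $x$.

**Number of moves.** We always have $x_j\in c_j\tau\mathbb Z$. A move therefore preserves feasibility, and the nonsmooth part of $\Phi$ is affine along it. By (3), a move with slope $\nu\ge2\tau$ decreases $\Phi$ by at least

$$c_j\tau(\nu-\tau)-\tfrac12c_j\tau^2\ge\tfrac14c_j\tau\nu.\tag{5}$$

The output of each stage has $V(x)\le3\tau$. This includes stage 0, because $\nu_j(0,\nabla f(0))=(G_j-6\tau)_+$. Apply (4) with $u=x^*$ and use $\|x^*-x\|_1\le R+\|x\|_1$. The output of stage $k$ then satisfies

$$F(x)-F^*+3\tau_k\|x\|_1\le9\tau_kR.\tag{6}$$

The left side of (6) is exactly the initial value of $\Phi-F^*$ in the next stage. Since $\Phi\ge F^*$, a stage with scale $\tau$ decreases $\Phi$ by at most $18\tau R$. By (5), its moves satisfy

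$$\sum_{\text{moves}}c_j\nu\le72R,\qquad\sum_{\text{moves}}c_j\le36R/\tau.\tag{7}$$

A step of length $G$ from the origin along the best coordinate decreases $F$ by at least $G^2/2$, while (6) gives $F(0)-F^*\le GR$. Thus $G\le2R$, and $R/\tau_k\ge1$ for all $k$.

Let $k_*$ be the first $k$ with $9\tau_kR\le\varepsilon$. All outputs from stage $k_*$ on are $\varepsilon$-solutions. If $k_*=0$, no moves are needed. Otherwise

$$\tau_{k_*}>\frac{\varepsilon}{18R},\qquad\sum_{k=1}^{k_*}\frac R{\tau_k}\le\frac{36R^2}{\varepsilon}.\tag{8}$$

**Cost of the moves.** Take $g=\nabla f(x)$, and suppose that updating it after a move in coordinate $j$ costs $O(\omega c_j)$, where $\omega\ge1$.

In time $O(n_0)$, build a max-heap of the nonzero $G_j$. This heap is never modified. A traversal from its root lists all keys above a threshold in time proportional to one plus their number.

Call $j$ *touched* once $x_j$ or $g_j$ has been rewritten. At the start of a stage, push onto a stack all touched coordinates and all $j$ with $G_j\ge8\tau$. Repeatedly pop a coordinate and test its slope. After a move, push the moved coordinate and all those whose gradient entries were rewritten. The stack always contains every coordinate with slope at least $2\tau$, so the stage ends when it is empty.

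By (7) and the geometric decrease of the scales, $O(\omega R/\tau)$ coordinates have been touched by the end of the stage. They include every $j$ with $G_j\ge8\tau$, since otherwise its slope would still be at least $2\tau$. Hence the stage costs $O(\omega R/\tau)$. By (8), the total time is $O(n_0+\omega R^2/\varepsilon)$.

For (1), let $s_j\ge1$ bound the number of nonzeros in column $j$, and let $L_j\ge A_{jj}$ be known positive numbers. In the variables $\sqrt{s_jL_j}\,x_j$, condition (3) holds with $c_j=s_j$, and $\omega=1$.

For (2), replace $A$ by $A/M$ and $f_i(t)$ by $f_i(Mt)/(LM^2)$, and divide $h_j$ and $\varepsilon$ by $LM^2$. Then $L=M=1$ and $K=R^2/\varepsilon$, and we may take $c_j=1$ and $\omega=s_ms_n$. Both rescalings are applied to entries as they are read. We have proved the following result.

**Theorem 1.** *For objective (1), the deterministic method finds an $\varepsilon$-solution in time*

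$$O\Big(n_0+\frac1\varepsilon\Big(\sum_j\sqrt{s_jL_j}\,|x_j^*|\Big)^2\Big).$$

*With $s_j=s$ and $L_j=L$ this is $O(n_0+sK)$. For objective (2), the time is $O(n_0+s_ms_nK)$.*

The smooth convex separable terms allowed in [1], with second derivatives at most $LM^2$, are covered here and below by appending the rows $Me_j$ to $A$. This adds one to $s_m$ and doubles $M^2$.

## 3. Randomized descent with a sampled gradient

Consider (2) again, normalized so that $L=M=1$ and $c_j=1$. Put

$$y(x)=\big(f_i'(\langle a_i,x\rangle)\big)_{i=1}^m,\qquad\Delta=F(0)-F^*,\qquad\Gamma=\Delta/\varepsilon.$$

Then $\nabla f(x)=A^Ty(x)$. We maintain $Ax$ and $y(x)$ exactly, at cost $O(s_m)$ per move, and approximate only the multiplication by $A^T$. Applying the standard inequality for smooth convex functions [9, Theorem 2.1.5] to each $f_i$ gives

$$\tfrac12\|y(u)-y(x)\|_2^2\le D_f(u,x).\tag{9}$$

**Sketch of one product.** Given $d\in\mathbb R^m$ and $\delta,\theta>0$, sample each row $i$ independently with probability $\pi_i=\min\{1,d_i^2/\delta^2\}$. A row with $\pi_i=1$ contributes $d_ia_i$. Any other sampled row contributes $d_ia_i/\pi_i$, with its entries clipped to $[-1/\theta,1/\theta]$. The *sketch* $S(d)$ is the sum of the contributions. Its *mass*, the expected number of rows read, is

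$$\sum_i\pi_i\le\min\{\|d\|_1/\delta,\ \|d\|_2^2/\delta^2\}.\tag{10}$$

For every $j$ and either sign,

$$\mathbb E\exp\big(\pm\theta[S(d)-A^Td]_j\big)\le e^{\theta^2\delta^2}.\tag{11}$$

To see this, note that rows with $\pi_i\in\{0,1\}$ cause no error. For another row, let $U_i=\pm\theta d_iA_{ij}/\pi_i$ if it is sampled, and $U_i=0$ otherwise. Clipping to $[-1,1]$ satisfies $e^{\operatorname{clip}(u)}\le1+u+u^2$ for all real $u$. Therefore

$$\mathbb Ee^{\operatorname{clip}(U_i)}\le\exp(\mathbb EU_i+\mathbb EU_i^2)=\exp(\pm\theta d_iA_{ij}+\theta^2\delta^2A_{ij}^2).$$

Multiplying over $i$ and using $\sum_iA_{ij}^2\le1$ proves (11).

**The method.** We run the method of Section 2. Among the coordinates with slope at least $2\tau$, we always move one whose slope is within $\tau$ of the largest. It remains to define $g$.

Fix a failure probability $p\in(0,1)$ and put $H=\lceil\log_2(2n)\rceil$. Divide each stage into *rounds*: a round ends after $2^H$ moves or at the end of the stage. Number the rounds $r=1,2,\ldots$ over the whole run, and put $\Lambda_r=\ln(8n2^Hr^2/p)$.

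Within a round, let $x^0,x^1,\ldots$ be the iterates, and let $\nu^t$ be the slope of the move made from $x^t$. For $0\le t<2^H$, define reference times $\alpha_0(t),\ldots,\alpha_H(t)$:

- $\alpha_0(t)=t$.
- If $l\ge1$ and $t<2^l$, then $\alpha_l(t)=0$.
- Otherwise $\alpha_l(t)$ is the first minimizer of $\nu^u$ over $(k-1)2^l\le u<k2^l$, where $k=\lfloor t/2^l\rfloor$.

Put

$$d_*=y(x^0)-y(0),\qquad d_l(t)=y(x^{\alpha_l(t)})-y(x^{\alpha_{l+1}(t)}),\quad0\le l<H.$$

Since $\alpha_H(t)=0$, these vectors sum to $y(x^t)-y(0)$. We use

$$g^t=\nabla f(0)+S(d_*)+\sum_{l=0}^{H-1}S(d_l(t)).\tag{12}$$

The sketch of $d_*$ is drawn at the start of the round. The vector $d_l(t)$ can change only when $2^l$ divides $t$, and its sketch is redrawn at exactly those times. All sketches use fresh coins and $\theta=2\Lambda_r/\tau$. We take $\delta^2=\tau^2/(8\Lambda_r)$ for $d_*$, and $\delta^2=\tau^2/(8H\Lambda_r)$ for each $d_l$.

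**Accuracy.** Fix $r,t,j$ and condition on the history before round $r$. The sketches in (12) are drawn at predetermined times of the round, and the input of each is determined before its coins are tossed. If the round ends before one of them is drawn, define its error to be zero.

Let $E$ be the sum of their errors in coordinate $j$. Applying (11) conditionally to one sketch after another gives

$$\mathbb Ee^{\pm\theta E}\le\exp\big(\theta^2\tau^2/(4\Lambda_r)\big)=e^{\Lambda_r}.$$

This argument allows the iterates to depend on earlier sketches. Markov's inequality gives $\Pr(|E|>\tau)\le2e^{-\Lambda_r}$. The sum of these probabilities over $r,t,j$ is at most $\frac p4\sum_rr^{-2}<p/2$.

Thus, with probability at least $1-p/2$, we have $\|g-\nabla f(x)\|_\infty\le\tau$ throughout the run. We work on this event, so (5)–(8) apply. There are $O(K)$ rounds in stages $1,\ldots,k_*$. In those stages $H$ and $\Lambda_r$ are therefore $O(\Lambda)$, where

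$$\Lambda=\ln\big(n(K+2)/p\big).$$

**Mass of the first sketch of a stage.** The stage starts at a point $x$ with $\|x\|_1\le3R$, by (6). Each column has l1-norm at most $\sqrt{s_m}$, so

$$\|d_*\|_1\le\|Ax\|_1\le3\sqrt{s_m}\,R.$$

Neither a move nor a change of scale increases $\Phi$, so $F(x)\le F(0)$. Optimality of $x^*$ gives $D_f(u,x^*)\le F(u)-F^*$ for every $u$. By (9), both $y(x)$ and $y(0)$ are within $\sqrt{2\Delta}$ of $y(x^*)$. Hence $\|d_*\|_2^2\le8\Delta$.

By (10), the mass is $O(\min\{\sqrt{s_m\Lambda}\,R/\tau,\ \Lambda\Delta/\tau^2\})$. Both expressions grow geometrically with the stage. By (8), these masses sum to

$$O\big(K\min\{\sqrt{s_m\Lambda},\ \Gamma\Lambda\}\big).\tag{13}$$

**Mass of the sketches of $d_l$.** At $t=0$ these vectors vanish. Let $t$ be a positive multiple of $2^l$. Put $t'=\max\{0,t-3\cdot2^l\}$ and $W=\Phi(x^{t'})-\Phi(x^t)$. We claim that

$$\|d_l(t)\|_2^2\le50W.\tag{14}$$

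Both $u=\alpha_l(t)$ and $v=\alpha_{l+1}(t)$ lie in $[t',t]$. Consequently $\|x^v-x^u\|_1\le3\cdot2^l\tau$ and $\Phi(x^v)-\Phi(x^u)\le W$.

If $l=0$, then $\|d_0(t)\|_2\le3\tau$, while $W\ge\tau^2/2$ by (5). So (14) holds.

If $l\ge1$, then $u$ minimizes the slope over the last $2^l$ moves, and (5) gives $W\ge2^l\tau\nu^u/4$. The selection rule and the accuracy of $g$ give $V(x^u)\le\nu^u+2\tau\le2\nu^u$. By (9) and (4),

$$\tfrac12\|d_l(t)\|_2^2\le D_f(x^v,x^u)\le W+6\cdot2^l\tau\nu^u\le25W.$$

This proves (14).

For a fixed $l$, each move belongs to at most three of the windows from $t'$ to $t$. A stage decreases $\Phi$ by at most $18\tau R$, so the squared norms at this level sum to $O(\tau R)$ over the stage. By (10), the mass over all levels is $O(H^2\Lambda R/\tau)$. Over all stages it is

$$O(K\Lambda^3).\tag{15}$$

**From mass to time.** Consider, in order, all coins tossed for the two kinds of sketches above. Let $Y$ be the number of successes so far, and $P$ the sum of their success probabilities. Since $1+\pi\le e^\pi$, the process $2^Ye^{-P}$ is a nonnegative supermartingale under the unconditioned law. By the maximal inequality, with probability at least $1-p/2$ we have $Y\ln2\le P+\ln(2/p)$ at all times.

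Each sampled row costs $O(s_n)$ to add to $g$ and later to remove. These operations therefore cost $O(s_n)$ times the sum of (13) and (15). Three other costs remain.

*Forming the inputs.* Record the at most $s_m$ changes of $y$ at each move. The reference times and $d_l(t)$ can be computed from the records in time $O(2^ls_m)$, once every $2^l$ moves. This is $O(Hs_m)$ per move. Forming $d_*$ at the start of a stage costs $O(s_mR/\tau)$.

*Later rounds of a stage.* Forming and sketching $d_*$ costs at most $O(\operatorname{nnz}A)=O(2^Hs_m)$. We charge this to the $2^H$ moves of the preceding round.

*Choosing the moves.* Keep each coordinate with slope at least $2\tau$ in a doubly linked list numbered $\lfloor\nu_j/\tau\rfloor$, and choose from the highest nonempty list. Once $g^t$ is complete, relocate each changed coordinate in constant time. Scanning down for the new highest list costs $O(\nu^{t-1}/\tau)$, which sums to $O(R/\tau)$ per stage by (7).

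At the start of a stage, it suffices to test the support of $x$, the support of $S(d_*)$, and the coordinates with $G_j\ge8\tau$. A coordinate that is only of the third kind must be moved or changed by a sketch before the stage ends. Its test is charged to that operation.

Adding these costs gives the main upper bound.

**Theorem 2.** *For objective (2), with probability at least $1-p$, the randomized method finds an $\varepsilon$-solution in time*

$$O\Big(n_0+K\Big[s_n\min\{\sqrt{s_m\Lambda},\ \Gamma\Lambda\}+s_m\Lambda+s_n\Lambda^3\Big]\Big),$$

*where $\Gamma=(F(0)-F^*)/\varepsilon$ and $\Lambda=\ln(n(K+2)/p)$. If $s_m=s_n=s\ge\Lambda^5$, the time is $O(n_0+s^{3/2}K\sqrt\Lambda)$.*

In Theorems 1 and 2, the number of probes obeys the same bounds without the term $n_0$.

## 4. Lower bounds on the number of entries read

Consider now an arbitrary method that, with probability at least $2/3$, solves every instance whose parameters are at most given values $s,s_m,s_n,K,\Gamma$. We count its worst-case number of probes. Throughout, $C$ is a sufficiently large absolute constant, $s,s_m,s_n\ge C$, and $K\ge\Gamma\ge C$.

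**Reduction to guessing bits.** Each family below consists of $N$ *items*, and item $k$ hides a bit $\xi_k$. The vector $\nabla f(0)$ is the same throughout the family and has at most $N$ nonzeros. All Hessians are at least $I$. All minimizers are nonnegative, so the arguments apply on both $\mathbb R^n$ and $\mathbb R^n_+$.

We describe the instances with some stored entries, or *cells*, equal to zero. To obtain lists of nonzeros, replace those zeros by a small $\zeta>0$. Each family is finite, and its Hessians and minimizers are continuous at $\zeta=0$. For small $\zeta$, the parameter bounds below therefore change by at most a constant factor, and every $\varepsilon$-solution satisfies $\|x-x^*\|_2^2\le4\varepsilon$, where $x^*$ is the unperturbed minimizer.

The items have disjoint sets of variables. In each family there is a $\gamma>0$ such that $\xi_k$ can be read from any vector at distance less than $\gamma$ from $x^*$ on the variables of item $k$. We set $\varepsilon=N\gamma^2/80$. An $\varepsilon$-solution then determines all but at most $N/20$ bits.

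For randomized methods, take independent fair bits. Call a family *$q$-hard* if the following holds for every $k$, conditionally on the data of the other items: for any deterministic procedure making at most $q$ probes in item $k$, the transcript distributions under $\xi_k=0$ and $\xi_k=1$ have total variation distance at most $1/8$.

**Lemma 1.** *A $q$-hard family requires more than $Nq/16$ probes.*

*Proof.* Suppose a method uses at most $Nq/16$ probes. Then at most $N/16$ items receive more than $q$. If we stop the method before it exceeds $q$ probes in item $k$, any guess of $\xi_k$ is wrong with probability at least $7/16$. The original method thus makes at least $7N/16-N/16=3N/8$ errors in expectation. Its success guarantee allows at most $\frac23\cdot\frac N{20}+\frac N3<\frac{3N}8$. ∎

Suppose, for example, that an item has $P$ cells, all zero except possibly one cell containing $\xi_k$. Suppose also that, given the other items and $\xi_k$, this cell is uniform over at least $P/2$ positions. Then the family is $P/16$-hard. Indeed, the two runs agree unless the run with $\xi_k=0$ probes that cell, which has probability at most $1/8$.

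**The quadratic objective.** Take variables $(z,u)$ with $z\in\mathbb R^N$, and

$$A=\begin{pmatrix}2I&-X\\-X^T&2I\end{pmatrix},\qquad b=\begin{pmatrix}\mathbf1\\0\end{pmatrix}.$$

Put $P=s-1$. Split the rows of $X$ into groups of $\lceil P/2\rceil$, the last possibly smaller. Give each group its own $P$ columns, with all cells stored. A uniformly random injection assigns to each row $k$ a column of its group, and that cell contains $\xi_k$. The other cells are zero.

Then $\|X\|_2\le1$. If $\xi_k=0$, we have $z_k^*=1/2$. If $\xi_k=1$, we have $z_k^*=2/3$, and the assigned coordinate of $u^*$ is $1/3$. All other coordinates of $u^*$ vanish. Thus $\gamma=1/12$, $R\le N$ and $LR^2/\varepsilon=O(N)$. With $N=\lfloor K/C\rfloor$, Lemma 1 gives $\Omega(sK)$ probes.

**Least squares: the cost of columns.** Take

$$f(z)=\tfrac12\sum_{k=1}^N\big[(z_k-1)^2+\|z_kX_k\|_2^2\big],$$

where the vector $X_k$ has $s_m-1$ cells, with $\xi_k$ in a uniformly random one and zeros elsewhere. Here $z_k^*=1/(1+\xi_k)$, so $\gamma=1/4$, $M^2R^2/\varepsilon=O(N)$ and $\Delta/\varepsilon=O(1)$. The same choice of $N$ gives $\Omega(s_mK)$ probes.

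**Least squares: the cost of rows.** Let $\rho,B\ge1$ be integers with $\rho^2B\le s_m-1$, and put $N=\rho\lfloor K/(C\rho)\rfloor$. Split the items into groups of $\rho$. Each group $e$ has a scalar variable $w_e$, and item $k$, in group $e(k)$, has a vector variable $z_k$. Let

$$f(w,z)=\frac12\sum_e(w_e-1)^2+\frac12\sum_{k=1}^N\left(\Big\|X_kz_k-\frac{w_{e(k)}}{\rho\sqrt B}\mathbf1\Big\|_2^2+\|z_k\|_2^2\right).\tag{16}$$

The matrix $X_k$ has $\rho B$ rows. If $\xi_k=1$, it has one *planted* column, with $B$ entries equal to $B^{-1/2}$ and zeros elsewhere. All other columns have norm at most one and are orthogonal to $\mathbf1$ and to the planted column, if there is one.

For fixed $w$, the optimal $z_k$ has the value $w_{e(k)}/(2\rho)$ in its planted coordinate and is zero elsewhere. Substitution gives

$$w_e^*=\Big(2-\frac1{2\rho^2}\sum_{k:\,e(k)=e}\xi_k\Big)^{-1}\in[\tfrac12,\tfrac23].$$

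Hence we may take $\gamma=1/(8\rho)$. Moreover $R\le N/\rho$, $\Delta\le N/(2\rho)$, and all squared column norms in (16) are at most 2. It follows that

$$M^2R^2/\varepsilon=O(N),\qquad\Delta/\varepsilon=O(\rho).$$

The column of $w_e$ has $1+\rho^2B\le s_m$ entries. We use (16) in three ways, always with $d=s_n-1$.

*Deterministic methods.* Take $\rho=2$ and $B=\lfloor(s_m-1)/4\rfloor$, increasing $N$ to 2 if necessary. Let each $X_k$ be a $2B\times d$ array of cells. Run the method with all these cells zero.

If it makes at most $NBd/2$ probes, at least $N/2$ items receive at most $Bd$ probes. Each such item has a column with $B$ unprobed cells. Plant a column in those cells. The output stays the same, although at least $N/2$ bits change, so it cannot solve both instances. Thus $\Omega(s_ms_nK)$ probes are needed.

*Randomized methods.* From now on take

$$\rho=\Big\lfloor\min\big\{\sqrt{(s_m-1)/B},\ \Gamma/C\big\}\Big\rfloor.\tag{17}$$

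Since $\Gamma\le K$, we have $N=\Theta(K)$. First let $B=1$, and let $X_k$ be a $\rho\times d$ array with $\xi_k$ in a uniformly random cell and zeros elsewhere. Lemma 1 gives

$$\Omega(N\rho d)=\Omega\big(Ks_n\min\{\sqrt{s_m},\Gamma\}\big).$$

*The logarithmic factor.* Put $\lambda=\log_2\min\{s_m,s_n\}$ and $B=2\lfloor\lambda/4\rfloor$. For large $C$,

$$B2^B\le s_m,\qquad2^B/d\le1/128.$$

Let $X_k$ be block diagonal, with $\rho$ blocks of size $B\times d$. Each column of each block is an independent, uniformly random vector in $\{\pm B^{-1/2}\}^B$ with zero sum. If $\xi_k=1$, choose one of the $\rho d$ columns uniformly and make all its signs positive. This meets the conditions of (16).

For each block, append $s_m-B-1$ rows with stored zeros in its columns and zero right-hand side. The column lists now have length $s_m$, and the lists of the $B$ original rows have length $s_n$. Order each of these lists independently and uniformly at random. All other lists are fixed and carry no information.

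**Lemma 2.** *This family is $c\rho Bd$-hard for an absolute constant $c>0$.*

*Proof.* Fix an item and a deterministic procedure making at most $q=c\rho Bd$ probes in it. Let $P_0$ be the transcript law with no planted column, and $P_j$ the law with column $j$ planted. Call $j$ *exposed* if more than $B/2$ of its signs have been seen. A transcript possible under $P_j$ is possible under $P_0$ exactly when $j$ is not exposed.

The probability of a transcript is a product of one factor for the list orders and one factor for the signs of each column. On the support of $P_0$, put $\ell_j=P_j/P_0$. This ratio is zero if a negative sign of column $j$ has been seen. Otherwise it is the reciprocal of the probability that a zero-sum column has the observed signs. Hence $\ell_j\le2^B$ and $\mathbb E_0\ell_j^2\le2^B$.

For $j\ne j'$, the product $\ell_j\ell_{j'}$ is the likelihood ratio for planting both columns, so $\mathbb E_0\ell_j\ell_{j'}\le1$. The average $Z$ of the $\ell_j$ over any fixed set of at least $d$ columns therefore satisfies

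$$\mathbb E_0Z^2\le1+2^B/d\le2.\tag{18}$$

These statements also hold for any stopped version of the procedure.

Let $\sigma$ be the average over $j$ of $P_j(j\text{ is exposed})$. Fix a small $\eta>0$. Call a column *heavy* if its list has received more than $\eta s_m$ probes. Call a block heavy if its $B$ row lists have received more than $\eta^2Bs_n$ probes in total. Exposure of the planted column $j$ requires one of three events.

1) *Column $j$ is exposed while neither it nor its block is heavy.* The first $\lfloor\eta s_m\rfloor$ probes of its list reveal at most $\eta B$ of its signs in expectation. The first $\lfloor\eta s_n\rfloor$ probes of each row list together reveal at most $\eta B$ in expectation. At most $\eta B$ rows receive more probes than that. By Markov's inequality, this event has probability at most $6\eta$.

2) *The next probe would make its block heavy, and $j$ is not yet exposed.* For a block $\beta$, stop just before it becomes heavy, and let $E_\beta$ be the event that this stop occurs. The probability in question is $\mathbb E_0[\ell_j\mathbf1_{E_\beta}]$. By (18) and Cauchy–Schwarz, its average over $j\in\beta$ is at most $\sqrt{2P_0(E_\beta)}$. At most $c\rho/\eta^2$ blocks become heavy in any run. By concavity, the average over all columns is at most $\sqrt{2c}/\eta$.

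3) *The next probe would make $j$ heavy, and $j$ is not yet exposed.* This has probability at most $2^BP_0(j\text{ becomes heavy})$. At most $q/(\eta s_m)$ columns become heavy, so the average is at most $cB2^B/(\eta s_m)\le c/\eta$.

Choose $\eta$, and then $c$, so that $\sigma\le6\eta+(\sqrt{2c}+c)/\eta\le1/256$. Now let $Z$ be the average of all $\ell_j$ for the full transcript. Then $\mathbb E_0Z=1-\sigma$, and the total variation distance is

$$\mathbb E_0(1-Z)_+\le\sqrt{\mathbb E_0(1-Z)^2}\le\sqrt{2\sigma+2^B/d}\le\tfrac18.\qquad∎$$

Lemmas 1 and 2 give $\Omega(N\rho Bd)$ probes. Substituting (17) and collecting the constructions yields the following theorem. Larger dimensions are obtained by adding zero columns.

**Theorem 3.** *Let $s,s_m,s_n\ge C$ and $K\ge\Gamma\ge C$. The following numbers of probes are necessary, both on $\mathbb R^n$ and on $\mathbb R^n_+$.*

*(a) For (1) with $n\ge K+s$, every randomized method needs $\Omega(sK)$.*

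*(b) For least squares with $n\ge s_nK$, every deterministic method needs $\Omega(s_ms_nK)$.*

*(c) For least squares with $n\ge s_nK$, every randomized method needs*

$$\Omega\big(K[s_m+s_n\min\{\sqrt{s_m},\Gamma\}]\big).$$

*(d) For least squares with $n\ge s_n\sqrt{s_m}\,K$, every randomized method needs*

$$\Omega\big(Ks_n\min\{\sqrt{s_m\lambda},\ \Gamma\lambda\}\big),\qquad\lambda=\log_2\min\{s_m,s_n\}.$$

*Parts (a)–(c) hold even if the sparsity pattern is known and any entry can be read directly.*

Thus the terms $sK$ and $s_ms_nK$ in Theorem 1 are optimal up to constants, the second among deterministic methods. Theorem 2 is optimal up to logarithms jointly in $s_m,s_n,K$ and $\Gamma$.

For $s_m=s_n=s\ge n^\alpha$, with $\alpha>0$ fixed, and $\sqrt s\le K\le n/s^{3/2}$, the logarithms match as well. With no restriction on $\Gamma$, the randomized probe complexity is then

$$\Theta\big(s^{3/2}K\sqrt{\log s}\big),$$

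and Theorem 2 attains it in running time, apart from reading $\nabla f(0)$. For very small $s$ a polylogarithmic gap remains. We also do not know whether (d) holds when the lists are sorted by index.

## Appendix

We compare the results with three groups of methods, taking $s_m=s_n=s$.

**Exact sparse updates.** The greedy coordinate method of [10] and the sparse Frank–Wolfe method of [11] pay for the product of the row and column sparsities at each iteration, as [1] does. Theorem 3(b) shows that every deterministic method has this product in its total cost. Greedy methods for composite objectives, with selection by inner-product search over the columns, are studied in [12].

**Methods that pass over the matrix.** The guarantees for accelerated coordinate descent [13] and for the variance-reduced methods of [14] involve at least the cost of one pass. The same holds for methods based on full matrix-vector products. These include the recent matrix game algorithms of [8] and Ouyang's method [15], which minimizes a quadratic over an l1 ball of radius $R$ with $O((\lambda_{\max}(A)R^2/\varepsilon)^{1/3})$ products.

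Such methods can be faster when $K$ is large, and Theorem 3 does not cover that regime or methods given a preprocessed matrix. For objective (2) with about $ns$ nonzeros, the bound of [1] is below the cost of one pass when $K\ll n/(s\log n)$. For $s\ge\log^5n$, Theorem 2 extends this range to $K\ll n/\sqrt{s\log n}$.

**Sublinear primal-dual methods.** These are the closest competitors for least squares. The method of [6], in the sparse form recorded in [14, Table 2], solves an l1–l2 matrix game to accuracy $\delta$ in time $\widetilde O(sM^2R^2/\delta^2)$. To obtain accuracy $\varepsilon$ in $\frac12\|Ax-b\|_2^2$ from the game for $\|Ax-b\|_2$, one needs $\delta\asymp\varepsilon/\sqrt{F^*+\varepsilon}$. Leaving aside the handling of $b$, this gives

$$\widetilde O\big(sK(1+F^*/\varepsilon)\big).$$

For consistent systems, a bound $\widetilde O(sK)$ thus already follows from that work. When the optimal residual is nonzero, the bound grows as $\varepsilon^{-2}$ and eventually exceeds that of [1]. The bound of Theorem 2 grows as $\varepsilon^{-1}$, up to logarithms, for every residual and every smooth convex loss.

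Our method can also exploit a small residual. For least squares, take $d_*=y(x^0)$ and omit $\nabla f(0)$ from (12). At the start of a stage, (6) gives $\|d_*\|_2^2\le2F^*+36\tau R$. The minimum in Theorem 2 is then replaced by $(1+F^*/\varepsilon)\Lambda$, at an additional cost $O(\Lambda\operatorname{nnz}b)$ for reading $b$ at each stage.

## References

1. A. Anikin, A. Gasnikov, A. Gornov. Non accelerated efficient numerical methods for sparse quadratic optimization problems and its generalizations. arXiv:1602.01124, 2016 (in Russian).
2. A. Anikin, A. Gasnikov, A. Gornov, D. Kamzolov, Yu. Maximov, Yu. Nesterov. Efficient numerical methods to solve sparse linear equations with application to PageRank. arXiv:1508.07607, 2015.
3. Yu. Nesterov. Subgradient methods for huge-scale optimization problems. Mathematical Programming 146, 2014.
4. P. Zhao, B. Yu. Stagewise Lasso. Journal of Machine Learning Research 8, 2007.
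5. R. Andersen, F. Chung, K. Lang. Local graph partitioning using PageRank vectors. FOCS, 2006.
6. K. Clarkson, E. Hazan, D. Woodruff. Sublinear optimization for machine learning. Journal of the ACM 59, 2012.
7. Y. Carmon, A. Jambulapati, Y. Jin, A. Sidford. A whole new ball game: a primal accelerated method for matrix games and minimizing the maximum of smooth functions. arXiv:2311.10886, 2023.
8. I. Karmarkar, L. O'Carroll, A. Sidford. Solving matrix games with near-optimal matvec complexity. arXiv:2601.02347, 2026.
9. Yu. Nesterov. Introductory Lectures on Convex Optimization. Kluwer, 2004.
10. J. Nutini, M. Schmidt, I. Laradji, M. Friedlander, H. Koepke. Coordinate descent converges faster with the Gauss–Southwell rule than random selection. arXiv:1506.00552, 2015.
11. E. Raff, A. Khanna, F. Lu. Scaling up differentially private LASSO regularized logistic regression via faster Frank–Wolfe iterations. NeurIPS, 2023.
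12. S. P. Karimireddy, A. Koloskova, S. Stich, M. Jaggi. Efficient greedy coordinate descent for composite problems. arXiv:1810.06999, 2018.
13. Z. Allen-Zhu, Z. Qu, P. Richtárik, Y. Yuan. Even faster accelerated coordinate descent using non-uniform sampling. ICML, 2016. arXiv:1512.09103.
14. Y. Carmon, Y. Jin, A. Sidford, K. Tian. Coordinate methods for matrix games. arXiv:2009.08447, 2020.
15. Y. Ouyang. An $O(1/T^3)$ algorithm for minimizing convex quadratic functions over the $L_1$ ball. arXiv:2609.10314, 2026.
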